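# Sharp Gaussian Approximation of Perturbed Chi-Square Risks, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dębicki, Hashorva and Ji proved that a perturbed chi-square risk, conditioned on a large first component, has a Gaussian or Gaussian–exponential weak limit. We determine the error of these approximations for Gaussian perturbations with an arbitrary nonsingular covariance matrix. Given that the first component equals the threshold, the Hellinger distance is $\delta/2+O(\delta^2)$ for an explicit $\delta$, and the total variation distance has exact order $\min(1,\delta)$. All constants are absolute, so the dimension, the degrees of freedom and the dependence structure may vary freely with the threshold. Given an exceedance, analogous formulas hold, which also involve the distance of the overshoot from the exponential law. Above an explicit threshold we further find the distance to the closest Gaussian law. Two applications are given.

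## 1 Introduction

Take $m$ independent copies $(X_{i1},X_{i2})$ of a pair of standard, jointly Gaussian variables with correlation $\rho$, where $0<|\rho|<1$. Put $\zeta_1=\sum_iX_{i1}^2$ and $\zeta_2=\sum_iX_{i2}^2$. The conditional law of
$$
\frac{\zeta_2-\rho^2v}{2\rho\sqrt{(1-\rho^2)v}}\quad\text{given }\zeta_1=v \tag{1}
$$
tends to $N(0,1)$ as $v\to\infty$. The main theorem of Dębicki, Hashorva and Ji [7, Theorem 2.1] extends this to $k$ conditioned components, to non-Gaussian $X_{i1}$, and to conditioning on $\zeta_1>v$. Such limits underlie conditional extreme value models [9, 10] and Berman's theory of sojourns [1].

The theorem in [7] is a weak limit for fixed parameters. It does not say how high the threshold must be when the risks are numerous, are nearly collinear, or have many degrees of freedom. We answer this for the total variation and Hellinger distances whenever the perturbation is nonsingular. For example, the Hellinger distance between (1) and $N(0,1)$ is asymptotic to
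$$
\frac{\sqrt{(m^2+6)(1-\rho^2)}}{4|\rho|\sqrt v}
$$
whenever this quantity tends to zero, however $m$, $\rho$ and $v$ vary. Theorem 2.1 gives the corresponding formula in every dimension. It yields a necessary and sufficient condition for convergence, the exact rate and the leading constant.

Several lines of work are close to ours. Ouimet [16] gives local expansions and total variation bounds for one noncentral chi-square variable with noncentrality $o(\sqrt m)$. Nourdin and Peccati [14] show that cumulants give the exact total variation rate for one variable in a fixed Wiener chaos. For vectors on Wiener space, see [15] for entropy bounds and [4, 5, 6] for optimal rates and expansions. In growing dimension, two-sided total variation estimates are known for pairs of Gaussian laws [8]. Sharp thresholds are known for central isotropic Wishart matrices [3] and for many subsets of their entries [2]. To our knowledge, none of these results determines the error in [7] uniformly in the dimension and the covariance.

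For fixed parameters our expansion is of classical Edgeworth type. Uniformity rests on two facts. First, the square root of the density has an expansion with a dimension-free remainder. Second, the structure of the chi-square model prevents cancellation in the leading term, so that the remainder is of second order for every nonsingular covariance.

Section 2 contains the model and the results, and Section 3 discusses their scope. Section 4 treats samples of exceedances and a finely sampled chi-square process. The proofs are in Section 5, with auxiliary results proved in the Appendix.

## 2 Model Description and Main Results

Let $k,m\ge1$ and $\boldsymbol\rho=(\rho_1,\dots,\rho_k)$ with all $\rho_j\ne0$. Following [7], the perturbed chi-square risk is
$$
\zeta_1=\sum_{i=1}^mX_{i1}^2,\qquad \zeta_{j+1}=\sum_{i=1}^m(\rho_jX_{i1}+W_{ij})^2,\quad 1\le j\le k .
$$

**Assumption A**: The rows of $(W_{ij})$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. They are independent of $(X_{11},\dots,X_{m1})$, whose law is arbitrary.

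Let $\mathbf U\sim N(0,\Sigma)$ and, for $v>0$,
$$
\mathbf T=\Big(\frac{\zeta_{j+1}-\rho_j^2v}{2\rho_j\sqrt v}\Big)_{1\le j\le k}.
$$
By rotation invariance, the law of $\mathbf T$ given $(X_{i1})_i=x$ depends only on $|x|$. We write $\mathbf T_v$ for a vector with this law when $|x|^2=v$.

We use
$$
d_{TV}(P,Q)=\tfrac12\int|dP-dQ|,\qquad d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2,
$$
so that $d_H^2/2\le d_{TV}\le d_H$. **The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute throughout.** For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_{op}$ is the operator norm and $\circ$ is the entrywise product.

Let $Z\sim\gamma=N(0,I_k)$, with density $\phi$, and let $H_n=(-1)^n\nabla^n\phi/\phi$ be the Hermite tensors. For a random vector $Y$ with mean $y$, covariance $I+D$ and third cumulant $\kappa=\mathbb E(Y-y)^{\otimes3}$, put
$$
p_Y=\langle y,H_1\rangle+\tfrac12\langle D,H_2\rangle+\tfrac16\langle\kappa,H_3\rangle,\qquad
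\Lambda_Y^2=\mathbb E\,p_Y(Z)^2=|y|^2+\tfrac12\|D\|^2+\tfrac16\|\kappa\|^2 .
$$
If $Y$ has density $L_Y$ with respect to $\gamma$, put
$$
\mathcal R(Y)=\big\|\sqrt{L_Y}-1-\tfrac12p_Y\big\|_{L^2(\gamma)} .
$$

The dependence structure enters through
$$
K=\Big(\frac{\Sigma_{jl}}{\rho_j\rho_l}\Big)_{j,l},\qquad \mathbf s=(K_{11},\dots,K_{kk})^\top,\qquad N=K^{-1/2}(K\circ K)K^{-1/2}.
$$
Define $\delta>0$ by
$$
\delta^2=\frac{m^2\,\mathbf s^\top K^{-1}\mathbf s}{4v}+\frac{m^2\operatorname{tr}N^2}{8v^2}+\frac{\operatorname{tr}N+2\operatorname{tr}K}{2v}. \tag{2}
$$
The standardized vector $Y^v=K^{-1/2}(T_{v,j}/\rho_j)_j$ has mean $mK^{-1/2}\mathbf s/(2\sqrt v)$ and covariance $I+mN/(2v)$. Its third cumulant is $(K^{-1/2})^{\otimes3}\Theta$, where
$$
\Theta_{ijl}=v^{-1/2}(K_{ij}K_{il}+K_{ij}K_{jl}+K_{il}K_{jl})+mv^{-3/2}K_{ij}K_{jl}K_{il};
$$
see (11) and (12) below. Thus $p_{Y^v}$ is explicit.

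**Theorem 2.1** *Under Assumption A, for all $k,m\ge1$ and $v>0$,*
$$
d_{TV}(\mathbf T_v,\mathbf U)\asymp d_H(\mathbf T_v,\mathbf U)\asymp\min(1,\delta),\qquad d_H(\mathbf T_v,\mathbf U)=\frac\delta2+O(\delta^2).
$$
*If $\delta\le1$, then moreover*
$$
\mathcal R(Y^v)\lesssim\delta^2,\qquad d_{TV}(\mathbf T_v,\mathbf U)=\tfrac12\mathbb E|p_{Y^v}(Z)|+O(\delta^2).
$$

We turn to exceedances. Suppose $\mathbb P(\zeta_1>v)>0$. Choose any $w>0$ and $c\ge0$, and set $c_v=1/(2w\sqrt v)$. Let $(E_v,\widetilde{\mathbf T}_v)$ have the law of $(w(\zeta_1-v),\mathbf T)$ given $\zeta_1>v$. Let $E$ be unit exponential, and take $\mathbf U$ independent of $E$ and $E_v$. With $\mathbf 1=(1,\dots,1)^\top$, define for $x\ge0$
$$
\lambda(x)^2=\Big|K^{-1/2}\Big(\frac{m\mathbf s}{2\sqrt v}+x(c_v-c)\mathbf 1\Big)\Big|^2+\frac12\Big\|\frac{x}{vw}I+\frac{m}{2v}N\Big\|^2+\frac{\operatorname{tr}N+2\operatorname{tr}K}{2v},
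$$
and put $\Delta^2=\mathbb E\lambda(E)^2$. We can write $\lambda(x)=|\alpha_0+x\alpha_1|$ for two vectors in a Euclidean space. Then $\Delta^2=|\alpha_0+\alpha_1|^2+|\alpha_1|^2$, and hence
$$
\Delta\asymp|\alpha_0|+|\alpha_1|\asymp\delta+|c_v-c|\sqrt{\mathbf 1^\top K^{-1}\mathbf 1}+\frac{\sqrt k}{vw}. \tag{3}
$$

**Theorem 2.2** *Under Assumption A, let $P$ be the law of $(E_v,\widetilde{\mathbf T}_v)$ and $P^0$ that of $(E,cE\boldsymbol\rho+\mathbf U)$. Then*
$$
d_{TV}(P,P^0)\asymp\min\{1,\ d_{TV}(E_v,E)+\Delta\}, \tag{4}
$$
$$
d_H(P,P^0)=\sqrt{d_H(E_v,E)^2+\Delta^2/4}+O(\Delta^2). \tag{5}
$$
*If the overshoot is kept in the approximation, then*
$$
d_H\big((E_v,\widetilde{\mathbf T}_v),(E_v,cE_v\boldsymbol\rho+\mathbf U)\big)^2\asymp\mathbb E\min\{1,\lambda(E_v)^2\}. \tag{6}
$$

The next result shows how much can be gained by another choice of Gaussian law. Let $\beta$ be the norm of the third cumulant of $\operatorname{Cov}(\mathbf T_v)^{-1/2}\mathbf T_v$. Thus $\beta^2$ is Mardia's skewness [12].

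**Theorem 2.3** *Suppose that Assumption A holds and $v\ge2m\|N\|_{op}$. Then*
$$
\beta\asymp\|(K^{-1/2})^{\otimes3}\Theta\|\ge\tfrac12\sqrt{\operatorname{tr}N/v},
$$
*and, with infima over all Gaussian vectors $G$ in $\mathbb R^k$,*
$$
\inf_Gd_{TV}(\mathbf T_v,G)\asymp\min(1,\beta),\qquad \inf_Gd_H(\mathbf T_v,G)=\frac{\beta}{2\sqrt6}+O(\beta^2).
$$
*Both relations also hold without the infimum for the Gaussian vector with the mean and covariance of $\mathbf T_v$.*

**Remarks 2.4** a) In [7, Theorem 2.1] the parameters are fixed. For exceedances it is assumed that $\zeta_1$ is unbounded and in the Gumbel domain of attraction with scaling function $w=w(v)$, and that $c_v\to c$. Then $E_v\to E$ in law and $vw\to\infty$, so $\delta$, $\Delta$ and the right side of (6) tend to zero. Thus Theorems 2.1 and 2.2 contain both assertions of that theorem for nonsingular $\Sigma$.

b) The estimates are nonasymptotic. They therefore also apply to the threshold dependent model of [7], in which $\rho_j\to1$ and $\Sigma\to0$.

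## 3 Discussions

The three terms of (2) come from the mean, the covariance and the skewness. For $K=I$ the first one decides, and $d_{TV}(\mathbf T_v,\mathbf U)\to0$ if and only if $km^2=o(v)$. For $v\ge2m$, Theorem 2.3 shows that some Gaussian approximation succeeds if and only if $k=o(v)$.

Near collinearity can make either of the other terms dominant. Take $k=4$, $0<\eta\le1$ and
$$
K_{jl}=1+\cos\frac{\pi(j-l)}2+\eta(-1)^{j-l}.
$$
This matrix is circulant. We have $\mathbf s^\top K^{-1}\mathbf s=(2+\eta)^2$, and the eigenvalues of $N$ are $\frac32+\eta^2$, $2+2\eta$ (twice) and $2+\frac1{2\eta}$. Hence
$$
\delta\asymp\frac m{\sqrt v}+\frac m{\eta v}+\frac1{\sqrt{\eta v}} .
$$
For $\eta=v^{-3/4}$ and fixed $m$, the rate is $v^{-1/8}$. If $m$ grows, convergence holds exactly when $m=o(v^{1/4})$, although each coordinate needs only $m=o(v^{1/2})$.

Nonsingularity is no real restriction in Theorem 2.1. One may delete a coordinate with $W_{1j}=0$ a.s., or one of two coordinates with $W_{1j}/\rho_j=W_{1l}/\rho_l$ a.s., without changing either distance. *If $K$ is still singular after all such deletions, then $d_{TV}(\mathbf T_v,\mathbf U)=1$ for every $v$.*

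Indeed, the range of $K$ is then a proper space of functions on the index set which separates points and has no common zero. By the Stone–Weierstrass theorem it is not closed under products. So for some $z\in\ker K$ the form $\sum_jz_jx_j^2$ does not vanish identically on that range. It follows that $\sum_jz_jT_{v,j}/\rho_j$ is a nonzero polynomial in independent Gaussian variables, and hence is a.s. nonzero. On the other hand, $\sum_jz_jU_j/\rho_j=0$ a.s.

We do not treat non-Gaussian perturbations. Nor do we determine the distance to the closest Gaussian law when $v<2m\|N\|_{op}$.

## 4 Applications

**Samples of exceedances.** When a conditional model is fitted, a whole sample of exceedances is treated as if it came from the limit law. The next result gives the limiting error of this step.

**Proposition 4.1** *In the setting of Theorem 2.2, let all parameters depend on $n\to\infty$. If $\sqrt n\,d_H(E_v,E)\to0$ and $\sqrt n\,\Delta\to a\in[0,\infty]$, then*
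$$
d_{TV}\big(P^{\otimes n},(P^0)^{\otimes n}\big)\to2\Phi(a/2)-1,
$$
*where $\Phi$ is the standard normal distribution function. In particular, let $\zeta_1\sim\chi^2_m$, $w=1/2$ and $c=0$, with $k,m,K$ fixed. If $n/v\to b\in[0,\infty)$, the conclusion holds with*
$$
a^2=b\Big(\big|K^{-1/2}(\tfrac m2\mathbf s+\mathbf 1)\big|^2+|K^{-1/2}\mathbf 1|^2+\tfrac12\operatorname{tr}N+\operatorname{tr}K\Big).
$$

**A chi-square process near a high value.** Let $\zeta(t)=\sum_{i=1}^mX_i(t)^2$, where the $X_i$ are independent centered stationary Gaussian processes with covariance $e^{-|t|}$. Excursions above $v$ are studied on the time scale $1/v$; see [1, 7]. We ask how finely such a window may be sampled.

**Proposition 4.2** *Let $v\ge1$, $t_j=j/(kv)$, $\zeta_1=\zeta(0)$, $\zeta_{j+1}=\zeta(t_j)$ and $\rho_j=e^{-t_j}$. With $w=1/2$ and $c=v^{-1/2}$,*
$$
d_{TV}(P,P^0)\asymp\min\Big\{1,\frac{m+\sqrt k}{v}\Big\}.
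$$
*Thus the error tends to zero if and only if $m=o(v)$ and $k=o(v^2)$.*

## 5 Proofs

Below, $g,g',g_0,g_1,\dots$ are independent standard Gaussian vectors. We use Gaussian hypercontractivity [11, Chapter 5]: a polynomial $p$ of degree at most $n$ in Gaussian variables satisfies $\|p\|_4\le3^{n/2}\|p\|_2$. By Minkowski's inequality this extends to polynomials with values in a Euclidean space. For real $p$ of degree at most three, Hölder's inequality then gives
$$
\|p\|_1\ge\|p\|_2/27. \tag{7}
$$
The triangle inequality and the identity $L-1-p=(\sqrt L-1)^2+2(\sqrt L-1-p/2)$ give
$$
|d_H(Y,Z)-\tfrac12\Lambda_Y|\le\mathcal R(Y),\qquad \|L_Y-1-p_Y\|_{L^1(\gamma)}\le2\mathcal R(Y)+\big(\tfrac12\Lambda_Y+\mathcal R(Y)\big)^2. \tag{8}
$$
Recall also that, for symmetric $M$, the variable $\ell^\top g+g^\top Mg-\operatorname{tr}M$ has variance $|\ell|^2+2\operatorname{tr}M^2$ and third moment $6\ell^\top M\ell+8\operatorname{tr}M^3$.

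Given symmetric $k\times k$ matrices $A_1,\dots,A_k$, write
$$
f(x)=(x^\top A_ax-\operatorname{tr}A_a)_a,\qquad A(u)=\sum_au_aA_a,\qquad C=(\operatorname{tr}A_aA_b)_{a,b},\qquad\tau=\operatorname{tr}C.
$$
Let $t^{(n)}$ be the tensor with entries $\operatorname{tr}(A_{a_1}\cdots A_{a_n})$. We have
$$
\|C\|\le\tau,\qquad\|t^{(n)}\|^2\le\|C\|^n\quad(n\ge2),\qquad\sum_{a_1,\dots,a_4}\|A_{a_1}\cdots A_{a_4}\|^2\le\|C\|^2\tau^2. \tag{9}
$$
The first bound holds because $C\succeq0$. For the others, the operator $\mathcal M(X)=\sum_aA_aXA_a$ is self-adjoint, with matrix $\sum_aA_a\otimes A_a$. Hence $\operatorname{tr}\mathcal M^n=\|t^{(n)}\|^2$, and in particular $\operatorname{tr}\mathcal M^2=\|C\|^2$. This gives the second bound. The sum in the third equals $\|\mathcal M^2(I)\|^2$, and $\|\mathcal M(I)\|\le\tau$.

The next two results are proved in the Appendix.

**Proposition 5.1** *Let $Y=y+Bg_1+\sum_{i=1}^mf(g_i)$, where $B$ is a $k\times k$ matrix with $BB^\top\succeq I/2$. Then $Y$ has a density, and $\mathcal R(Y)\lesssim\Lambda_Y^2+\tau$.*

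**Lemma 5.2** *If the coordinates of $Y$ are polynomials of degree at most two in a Gaussian vector, then $d_{TV}(Y,Z)\gtrsim\min(1,\Lambda_Y)^{4/3}$.*

We now specialize to the model. Put $\varepsilon=1/(2\sqrt v)$, $\theta_j=K^{1/2}e_j$ and $\theta_j^*=K^{-1/2}e_j$, so that $(\theta_j)$ and $(\theta_j^*)$ are dual bases. For the rest of this section take
$$
A(u)=\varepsilon\sum_j\langle\theta_j^*,u\rangle\,\theta_j\theta_j^\top. \tag{10}
$$
Then $C=\varepsilon^2N$ and $q:=(\operatorname{tr}A_a)_a=\varepsilon K^{-1/2}\mathbf s$.

Given $\zeta_1=v'$, rotation invariance lets us take $(X_{i1})_i=(\sqrt{v'},0,\dots,0)$ and $W_{ij}=\rho_j\langle\theta_j,g_i\rangle$. Expanding the squares gives, conditionally,
$$
K^{-1/2}(T_j/\rho_j)_j\ \overset d=\ \frac{v'-v}{2\sqrt v}K^{-1/2}\mathbf 1+mq+\sqrt{v'/v}\;g_1+\sum_{i=1}^mf(g_i). \tag{11}
$$

**Lemma 5.3** *With $A$ as in (10), let $Y=y+rg_1+\sum_{i=1}^mf(g_i)$, where $y\in\mathbb R^k$ and $r\ge1$. Put*
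$$
\lambda^2=|y|^2+\tfrac12\|(r^2-1)I+2mC\|^2+2\tau+4\varepsilon^2\operatorname{tr}K .
$$

*i) If $m\|C\|_{op}\le1/8$, the third cumulant of $Y$ satisfies $\|\kappa\|\ge\sqrt\tau$.*

*ii) If $\lambda\le1$, then $\Lambda_Y=\lambda+O(\lambda^2)$ and $\mathcal R(Y)\lesssim\lambda^2$.*

*iii) In all cases, $d_H(Y,Z)=\lambda/2+O(\lambda^2)$ and $d_{TV}(Y,Z)\asymp d_H(Y,Z)\asymp\min(1,\lambda)$.*

**Proof.** Let $Q=\varepsilon\sum_j\theta_j^*\otimes\theta_j\otimes\theta_j$. Its slices are the $A_a$, so $\|Q\|^2=\tau$. Writing $\operatorname{Sym}$ for symmetrization, we have
$$
D=(r^2-1)I+2mC,\qquad\kappa=6r^2\operatorname{Sym}Q+8m\,t^{(3)}. \tag{12}
$$
We show that neither the symmetrization nor the second term can cancel $Q$.

By duality, the inner product of $Q$ with the tensor obtained by exchanging its first two factors is $\varepsilon^2\operatorname{tr}K$. Therefore
$$
\|\operatorname{Sym}Q\|^2=\langle\operatorname{Sym}Q,Q\rangle=\tfrac13(\tau+2\varepsilon^2\operatorname{tr}K),\qquad 0\le\varepsilon^2\operatorname{tr}K\le\tau. \tag{13}
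$$
Duality also gives $A(\theta_j)=\varepsilon\theta_j\theta_j^\top$, so $A(\theta_j)^2=\varepsilon|\theta_j|^2A(\theta_j)$. Thus
$$
\langle t^{(3)},Q\rangle=\varepsilon\sum_j\operatorname{tr}\big(A(\theta_j^*)A(\theta_j)^2\big)=\varepsilon^2\sum_j|\theta_j|^2\,\theta_j^{*\top}C\theta_j .
$$
Put $J_b=\varepsilon\sum_j(\theta_j)_b\,\theta_j\theta_j^{*\top}$. Then $\sum_b\|J_b\|^2=\|Q\|^2=\tau$, and by duality $\sum_bJ_b^2=\varepsilon^2\sum_j|\theta_j|^2\theta_j\theta_j^{*\top}$. Consequently
$$
|\langle t^{(3)},Q\rangle|=\Big|\sum_b\operatorname{tr}(CJ_b^2)\Big|\le\|C\|_{op}\,\tau. \tag{14}
$$
By (12)–(14), $\|\kappa\|\sqrt\tau\ge\langle\kappa,Q\rangle\ge(2-8m\|C\|_{op})\tau$. This proves i).

Both summands of $D$ are positive semidefinite, so $r^2-1\lesssim\lambda$ and $m\|C\|\lesssim\lambda$. Also $\tau\le\lambda^2$. For $\lambda\le1$, (9), (13) and (14) now give
$$
\Lambda_Y^2-\lambda^2=(r^4-1)(2\tau+4\varepsilon^2\operatorname{tr}K)+16r^2m\langle t^{(3)},Q\rangle+\tfrac{32}3m^2\|t^{(3)}\|^2=O(\lambda^3).
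$$
Together with Proposition 5.1, this proves ii).

The formula for $d_H$ and the upper bounds in iii) follow from (8) when $\lambda\le1$, and they are trivial otherwise. By (7), (8) and ii), there is an absolute $\lambda_0>0$ such that $d_{TV}(Y,Z)\ge\lambda/54-O(\lambda^2)\gtrsim\lambda$ for $\lambda\le\lambda_0$.

Suppose finally that $\lambda>\lambda_0$. If $\Lambda_Y\le1/8$, then $2m\|C\|_{op}\le\|D\|<1/4$, and i) and (13) give $\lambda\lesssim\Lambda_Y$. So $\Lambda_Y\gtrsim1$ in any case, and Lemma 5.2 gives $d_{TV}(Y,Z)\gtrsim1$. $\Box$

**Proof of Theorem 2.1.** Both distances are invariant under invertible affine maps. Apply Lemma 5.3 to (11) with $v'=v$. Here $y=mq$, $r=1$ and $\lambda=\delta$. The expansion of $d_{TV}$ follows from (8). $\Box$

**Proof of Theorem 2.2.** Apply the bijection $(x,z)\mapsto(x,K^{-1/2}(z_j/\rho_j-cx)_j)$. Let $\pi$ and $\pi_0$ be the laws of $E_v$ and $E$. Then $P^0$ becomes $\pi_0\otimes\gamma$. By (11), under $P$ the second coordinate given $E_v=x$ becomes
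$$
Y_x=mq+x(c_v-c)K^{-1/2}\mathbf 1+\sqrt{1+x/(vw)}\;g_1+\sum_if(g_i).
$$
Lemma 5.3 applies to $Y_x$ with $\lambda=\lambda(x)$. Integrating $\psi(x):=d_H(Y_x,Z)^2$ with respect to $\pi$ gives (6).

Let $P'$ have first marginal $\pi_0$ and the same conditional laws as $P$. Then $d_{TV}(P,P')=d_{TV}(\pi,\pi_0)\le d_{TV}(P,P^0)$. By the triangle inequality,
$$
d_{TV}(P,P^0)\asymp d_{TV}(\pi,\pi_0)+d_{TV}(P',P^0).
$$
Lemma 5.3 gives $d_{TV}(P',P^0)\asymp\mathbb E\min\{1,\lambda(E)\}$. By (3), $\lambda(x)\lesssim(1+x)\Delta$. For $0\le x\le1$ we have $|\alpha_1|\le\lambda(x)+\lambda(x+1)$ and $|\alpha_0|\le\lambda(x)+|\alpha_1|$, so $\lambda(x)+\lambda(x+1)\gtrsim\Delta$. Hence $d_{TV}(P',P^0)\asymp\min(1,\Delta)$, which proves (4).

Computing the Hellinger affinity conditionally on the first coordinate gives
$$
d_H(P,P^0)^2=h^2+\int\psi\,\sqrt{d\pi\,d\pi_0},\qquad h=d_H(\pi,\pi_0).
$$
By Lemma 5.3, $\psi\lesssim\lambda^2$ and $\psi=\lambda^2/4+O(\lambda^3)$. Thus $\int\psi\,d\pi_0=\Delta^2/4+O(\Delta^3)$. By the Cauchy–Schwarz inequality, replacing $\sqrt{d\pi\,d\pi_0}$ by $d\pi_0$ costs at most $h\|\psi\|_{L^2(\pi_0)}\lesssim h\Delta^2$. Therefore
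$$
d_H(P,P^0)^2=h^2+\Delta^2/4+O\big(\Delta^2(h+\Delta)\big),
$$
which implies (5). $\Box$

**Proof of Theorem 2.3.** The hypothesis says that $m\|C\|_{op}\le1/8$. Put $B=(I+2mC)^{-1/2}$, so that $\frac45I\preceq B^2\preceq I$. By affine invariance we may replace $\mathbf T_v$ by
$$
F=Bg_1+\sum_iBf(g_i),
$$
which has mean $0$ and covariance $I$. Its third cumulant is $B^{\otimes3}$ applied to that of $Y^v$. Lemma 5.3 i) therefore gives the first assertion, and also $\tau\le2\beta^2$. Replacing $f$ by $Bf$ does not increase $\tau$, and $\Lambda_F=\beta/\sqrt6$. So Proposition 5.1 gives $\mathcal R(F)\lesssim\beta^2$, and by (8),
$$
d_H(F,Z)=\beta/(2\sqrt6)+O(\beta^2).
$$

It remains to bound the distance to other Gaussian vectors $G$ from below. Since $F$ has a density, we may assume that $G$ is nondegenerate. Let $\beta_0$ be a sufficiently small absolute constant.

Suppose $\beta\le\beta_0$. For either distance we need only consider $G$ at least as close to $F$ as $Z$ is. Then $d_{TV}(G,Z)\lesssim\beta$, and $\Lambda_G$ is small by Lemma 5.2. Proposition 5.1 with $f=0$ gives $\mathcal R(G)\lesssim\Lambda_G^2$. By (7) and (8), $\Lambda_G\lesssim d_{TV}(G,Z)\lesssim\beta$. Hence
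$$
d_H(F,G)=\tfrac12\|p_F-p_G\|_{L^2(\gamma)}+O(\beta^2),\qquad d_{TV}(F,G)=\tfrac12\|p_F-p_G\|_{L^1(\gamma)}+O(\beta^2).
$$
The polynomial $p_G$ has degree at most two, and $p_F$ is orthogonal to all such polynomials. So $\|p_F-p_G\|_{L^2(\gamma)}\ge\beta/\sqrt6$. With (7), this gives both lower bounds.

Suppose $\beta>\beta_0$. Only $d_{TV}(F,G)\gtrsim1$ needs proof. Let $G\sim N(\mu,S)$ and $F'=S^{-1/2}(F-\mu)$. Either $\|S^{-1}-I\|\ge1/2$, or $S^{-1}\succeq I/2$ and the third cumulant of $F'$ has norm at least $2^{-3/2}\beta$. In both cases $\Lambda_{F'}\gtrsim1$, and Lemma 5.2 applies. $\Box$

**Proof of Proposition 4.1.** We may replace $P$ by the law $P'$ from the proof of Theorem 2.2, at a cost of at most $\sqrt n\,d_H(E_v,E)$. Since $d_H(P',P^0)\asymp\min(1,\Delta)$ and Hellinger affinities multiply, the cases $a=0$ and $a=\infty$ follow.

For $0<a<\infty$ we use Le Cam's square root argument. Put
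$$
\xi=\sqrt{L_{Y_E}(Z)}-1,\qquad\xi'=\tfrac12p_{Y_E}(Z)\,1_{\{\lambda(E)\le1\}},
$$
where $L_{Y_E}$ and $p_{Y_E}$ mean $L_{Y_x}$ and $p_{Y_x}$ at $x=E$. Lemma 5.3 and hypercontractivity give
$$
\mathbb E\xi'=0,\quad\|\xi'\|_4\lesssim\Delta,\quad\|\xi-\xi'\|_2\lesssim\Delta^2,\quad\mathbb E\xi^2=-2\mathbb E\xi=\Delta^2/4+O(\Delta^3).
$$
Take $n$ independent copies. By Lyapunov's theorem for the $\xi_i'$ and Chebyshev's inequality, $\sum_i\xi_i\to N(-a^2/8,a^2/4)$ in law. Moreover, $\sum_i\xi_i^2\to a^2/4$ and $\max_i|\xi_i|\to0$ in probability. So the log-likelihood ratio $\ell_n=2\sum_i\log(1+\xi_i)$ tends in law to $N(-a^2/2,a^2)$. The total variation distance is $\mathbb E(1-e^{\ell_n})_+$, which tends to $2\Phi(a/2)-1$.

If $\zeta_1\sim\chi^2_m$ and $w=1/2$, the density of $E_v$ with respect to $\pi_0$ is proportional to $\omega(x)=(1+2x/v)^{m/2-1}$, and $|\log\omega(x)|\le mx/v$. For $m\le v/2$ this gives
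$$
d_H(E_v,E)\le2\|\sqrt\omega-1\|_{L^2(\pi_0)}\lesssim m/v. \tag{15}
$$
The bound $d_H(E_v,E)\lesssim m/v$ is trivial for $m>v/2$. The stated value of $a^2$ follows from the definition of $\Delta$, since $c_v=v^{-1/2}$. $\Box$

**Proof of Proposition 4.2.** Assumption A holds with $W_{ij}=X_i(t_j)-\rho_jX_i(0)$. Here $K_{jl}=\min(s_j,s_l)$, where $s_j=e^{2t_j}-1\asymp j/(kv)$. The vector $\mathbf s$ is the last column of $K$, so $\mathbf s^\top K^{-1}\mathbf s=s_k$. Passing to increments diagonalizes both $K$ and $K\circ K$. Hence $N$ has eigenvalues $s_j+s_{j-1}$, with $s_0=0$. Therefore
$$
\delta^2\asymp\frac{m^2+k}{v^2}+\frac{m^2k}{v^4}.
$$
The second term is at most the square of the first. Since $c=c_v$, the claim follows from (3), (4) and (15). $\Box$

## 6 Appendix

Proposition 5.1 rests on two lemmas. The first is a local form of the Gaussian change of variables formula (compare Ramer [17]).

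**Lemma 6.1** *Let $\varphi:\mathbb R^{2k}\to\mathbb R^k$ be a polynomial map of degree at most two. Suppose that $\sigma^2=\mathbb E|\varphi(g,g')|^2$ is below a sufficiently small absolute constant, and put $\bar\varphi(z)=\mathbb E\varphi(z,g')$. Then $g+\varphi(g,g')$ has a $\gamma$-density $L$, and*
$$
\big\|\sqrt L-1-\tfrac12\big(\langle z,\bar\varphi\rangle-\operatorname{div}\bar\varphi\big)\big\|_{L^2(\gamma)}\lesssim\sigma^2 .
$$

**Proof.** First let $\varphi$ depend only on its first argument. Put $p=\langle z,\varphi\rangle-\operatorname{div}\varphi$ and
$$
R(z)=\sum_{j=0}^2\|\nabla^j\varphi(z)\|+\sum_{j=0}^3\|\nabla^jp(z)\| .
$$
Integration by parts gives $\mathbb Ep^2=\mathbb E|\varphi|^2+\mathbb E\operatorname{tr}\big((\nabla\varphi)^2\big)$. By its Hermite expansion, a polynomial $V$ of degree at most $n$ satisfies $\mathbb E\|\nabla V\|^2\le n\,\mathbb E\|V\|^2$. These facts and hypercontractivity give $\mathbb ER(g)^4\lesssim\sigma^4$. By Taylor's formula, $R(x)\le3R(z)$ whenever $|x-z|\le1$.

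The open set $\mathcal O=\{R<1/10\}$ is nonempty for small $\sigma$. Hence $\det(I+\nabla\varphi)$ is a nonzero polynomial, and $L$ exists.

For $z\in\mathcal O$, the map $x\mapsto z-\varphi(x)$ is a contraction of the closed unit ball around $z$. Its fixed point $x=x(z)$ is smooth and injective in $z$, and $|x-z|\le3R(z)$. On the event $\{g\in x(\mathcal O)\}$, the vector $g+\varphi(g)$ has a subprobability $\gamma$-density $L_0\le L$. This density vanishes outside $\mathcal O$, and on $\mathcal O$
$$
\log L_0(z)=\langle x,\varphi(x)\rangle+\tfrac12|\varphi(x)|^2-\log\det(I+\nabla\varphi(x))=p(z)+O(R(z)^2).
$$
Here we used $|p(x)-p(z)|\le9R(z)^2$, and $|\log\det(I+M)-\operatorname{tr}M|\le\|M\|^2$ for $\|M\|\le1/2$. It follows that $|\sqrt{L_0}-1-p/2|\lesssim R^2$ on $\mathcal O$. The same bound holds outside $\mathcal O$, because there $R\ge1/10$ and $|p|\le R$.

If $R(g)<1/30$, then $z=g+\varphi(g)$ lies in $\mathcal O$ and $g=x(z)$. Hence
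$$
\|\sqrt L-\sqrt{L_0}\|^2_{L^2(\gamma)}\le\int(L-L_0)\,d\gamma\le\mathbb P(R(g)\ge1/30)\lesssim\sigma^4,
$$
which settles this case.

In general, apply this case in $\mathbb R^{2k}$ to the map $(\varphi,0)$. We obtain a joint density $\mathbf L(z,z')$ and a polynomial $p(z,z')$, with $\mathbb Ep(z,g')=\langle z,\bar\varphi\rangle-\operatorname{div}\bar\varphi$. Now $\sqrt{L(z)}=\|\sqrt{\mathbf L(z,g')}\|_2$. By the triangle inequality, this differs from $\|1+p(z,g')/2\|_2$ by $O(\sigma^2)$ in $L^2(\gamma)$. Finally,
$$
0\le\|1+\tfrac12p(z,g')\|_2-1-\tfrac12\mathbb Ep(z,g')\le\tfrac18\mathbb Ep(z,g')^2,
$$
and the right side has $L^2(\gamma)$-norm $O(\sigma^2)$. $\Box$

The second lemma uses iterated integration by parts, as in Nourdin and Peccati [13]. We identify a symmetric tensor $\Gamma$ of order $n$ with the form $\Gamma[u]=\langle\Gamma,u^{\otimes n}\rangle$. Its norm is at most that of any other tensor giving the same form.

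Let $X$ be a centered vector with
$$
\langle u,X\rangle=\ell^\top g+g^\top Mg-\operatorname{tr}M,
$$
where $g$ has any dimension, and the vector $\ell$ and the symmetric matrix $M$ depend linearly on $u$. Define the random symmetric 4-tensor
$$
\Gamma_X[u]=8\ell^\top M^2\ell+20\,\ell^\top M^3g+8g^\top M^4g .
$$

**Lemma 6.2** *Let $X$ and $X'$ be two such vectors, independent of $Z$, with covariances $\Omega,\Omega'\preceq\frac45I$ and third cumulants $\kappa,\kappa'$. Then*
$$
d_H(X+Z/2,\,X'+Z/2)\lesssim\eta:=\|\Omega-\Omega'\|+\|\kappa-\kappa'\|+\big(\mathbb E\|\Gamma_X\|^2+\mathbb E\|\Gamma_{X'}\|^2\big)^{1/2}.
$$

**Proof.** Let $h$ be smooth and bounded, with bounded derivatives. For a vector $b$ and a symmetric matrix $S$, Gaussian integration by parts gives
$$
\mathbb E[(b^\top g+g^\top Sg-\operatorname{tr}S)V(g)]=\mathbb E\langle b+Sg,\nabla V(g)\rangle.
$$
Starting from $\Gamma_1=X$, it follows that $\mathbb E\langle\Gamma_n-\mathbb E\Gamma_n,\nabla^nh(X)\rangle=\mathbb E\langle\Gamma_{n+1},\nabla^{n+1}h(X)\rangle$, where
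$$
\begin{aligned}
\Gamma_2[u]&=\langle\ell+Mg,\ \ell+2Mg\rangle,\\
\Gamma_3[u]&=\langle3M\ell+2M^2g,\ \ell+2Mg\rangle,\\
\Gamma_4[u]&=\langle8M^2\ell+4M^3g,\ \ell+2Mg\rangle=\Gamma_X[u].
\end{aligned}
$$
Since $\mathbb E\Gamma_2=\Omega$ and $\mathbb E\Gamma_3=\kappa/2$, we obtain
$$
\mathbb E\langle X,\nabla h(X)\rangle=\mathbb E\big[\langle\Omega,\nabla^2h(X)\rangle+\tfrac12\langle\kappa,\nabla^3h(X)\rangle+\langle\Gamma_X,\nabla^4h(X)\rangle\big]. \tag{16}
$$

Build $X$ and $X'$ from independent Gaussian vectors. We interpolate so that both the covariance and the third cumulant are affine in $t\in[0,1]$. With $\bar t=1-t$, let
$$
X_t=t^{1/3}X+\bar t^{1/3}X'+S_t^{1/2}Z,\qquad S_t=\tfrac{23}{100}I-(t^{2/3}-t)\Omega-(\bar t^{2/3}-\bar t)\Omega' .
$$
Since $t^{2/3}+\bar t^{2/3}\le2^{1/3}<1.26$, we have $S_t\succeq I/50$. Differentiate, and use (16) conditionally for $X$ and for $X'$. The terms containing $t^{-1/3}$ and $\bar t^{-1/3}$ cancel, leaving
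$$
\frac d{dt}\mathbb Eh(X_t)=\mathbb E\Big[\tfrac12\langle\Omega-\Omega',\nabla^2h\rangle+\tfrac16\langle\kappa-\kappa',\nabla^3h\rangle+\tfrac13\langle t^{1/3}\Gamma_X-\bar t^{1/3}\Gamma_{X'},\nabla^4h\rangle\Big],
$$
with the derivatives evaluated at $X_t$.

Integration by parts in $Z$ replaces $\nabla^nh(X_t)$ by $h(X_t)(S_t^{-1/2})^{\otimes n}H_n(Z)$. For a symmetric tensor $\Gamma$ independent of $Z$ we have $\mathbb E\langle\Gamma,H_n(Z)\rangle^2=n!\,\mathbb E\|\Gamma\|^2$. So the derivative equals $\mathbb E[h(X_t)\Xi_t]$, where $\Xi_t$ does not depend on $h$ and $\|\Xi_t\|_2\lesssim\eta$.

Let $\phi_0$ be the density of $N(0,I/50)$, and put $\nu_t(x)=\mathbb E\phi_0(x-X_t)>0$. Then $\nu_1$ and $\nu_0$ are the densities of $X+Z/2$ and $X'+Z/2$. By the Cauchy–Schwarz inequality,
$$
(\partial_t\nu_t(x))^2/\nu_t(x)\le\mathbb E[\phi_0(x-X_t)\Xi_t^2].
$$
Integrating in $x$ gives $\|\partial_t\sqrt{\nu_t}\|_{L^2(dx)}\lesssim\eta$. Integrating in $t$ finishes the proof. $\Box$

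**Proof of Proposition 5.1.** The density exists because $\det(B+\nabla f)$ is a nonzero polynomial. Write $\Lambda=\Lambda_Y$, and let $I+D$ and $\kappa$ be the covariance and third cumulant of $Y$. Since $\mathcal R(Y)\le2+\Lambda/2$, we may assume that $\Lambda^2+\tau$ is below a small absolute constant. Then $BB^\top+2mC=I+D\preceq2I$, and so
$$
\|B\|_{op}^2\le2,\qquad m\|C\|^2\le m\|C\|_{op}\tau\le\tau. \tag{17}
$$

*Step 1: creating an independent Gaussian summand.* The maps $B^{-1}f(z)$ and $2B^{-1}f((z+z')/\sqrt2)$ have the same average over $z'$, and both have $\sigma^2\lesssim\tau$. By Lemma 6.1, the two corresponding laws are within $O(\tau)$ in Hellinger distance. Multiplying by $B$ and adding the remaining independent summands gives $d_H(Y,Y^*)\lesssim\tau$, where
$$
Y^*=y+B\frac{g_0+g_1}{\sqrt2}+2f(g_1)+\sum_{i=2}^mf(g_i).
$$
The covariance of $Y^*$ is $I+D+6C$, and its third cumulant is $\kappa+56\,t^{(3)}$. By (9), these differ from $I+D$ and $\kappa$ by $O(\tau)$ in norm.

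*Step 2: a reference vector.* Define $f^\circ$ from the matrices $A^\circ_a=\frac16\kappa_{a\,\cdot\,\cdot}$. Its parameter is $\tau^\circ=\|\kappa\|^2/36\le\Lambda^2$. Put
$$
Y^\circ=y+(I+\tfrac12D)\frac{g_0+g_1}{\sqrt2}+2f^\circ(g_1).
$$
This has the form of Lemma 6.1, with $\bar\varphi(z)=y+\frac12Dz+f^\circ(z)$ and $\sigma\lesssim\Lambda$. Since $\langle z,\bar\varphi\rangle-\operatorname{div}\bar\varphi=p_Y$, we get
$$
\|\sqrt{L_{Y^\circ}}-1-\tfrac12p_Y\|_{L^2(\gamma)}\lesssim\Lambda^2. \tag{18}
$$
The covariance of $Y^\circ$ is $(I+D/2)^2+8C^\circ$. Its third cumulant is the form $\kappa(u,u',u')+64\operatorname{tr}A^\circ(u)^3$, where $u'=(I+D/2)u$. These differ from $I+D$ and $\kappa$ by $O(\Lambda^2)$ in norm.

*Step 3: comparison.* We have $Y^*\overset d=y+X+Z/2$, where
$$
X=(BB^\top/2-I/4)^{1/2}g_0+Bg_1/\sqrt2+2f(g_1)+\sum_{i\ge2}f(g_i).
$$
In the same way $Y^\circ\overset d=y+X'+Z/2$. The covariances of $X$ and $X'$ are within $O(\Lambda+\tau)$ of $\frac34I$, so Lemma 6.2 applies. With $A=A(u)$ and $b=B^\top u$,
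$$
\Gamma_X[u]=16\,b^\top A^2b+80\sqrt2\,b^\top A^3g_1+128\,g_1^\top A^4g_1+8\sum_{i\ge2}g_i^\top A^4g_i .
$$
Since $\sum\|A_{a_1}\cdots A_{a_n}\|^2\le\tau^n$, the first two terms have $L^2$-norms $O(\tau)$ and $O(\tau^{3/2})$. By (9) and (17), the mean of the remaining terms has norm $\lesssim m\|t^{(4)}\|\le m\|C\|^2\le\tau$. By independence and (9), their total variance is $\lesssim m\|C\|^2\tau^2\le\tau^3$. Hence $\mathbb E\|\Gamma_X\|^2\lesssim\tau^2$.

The same computation with $m=1$ gives $\mathbb E\|\Gamma_{X'}\|^2\lesssim(\tau^\circ)^2\le\Lambda^4$. Lemma 6.2 now yields $d_H(Y^*,Y^\circ)\lesssim\Lambda^2+\tau$. Combining this with Step 1 and (18) proves the proposition. $\Box$

**Proof of Lemma 5.2.** We test with polynomials of low degree, as is done for Wishart matrices in [2, 3]. We may assume that $\eta=d_{TV}(Y,Z)\le54^{-4}$. Couple $Y$ and $Z$ so that $\mathbb P(Y\ne Z)=\eta$.

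Let $p$ have degree at most three, with $\mathbb Ep(Z)=0$ and $\|p(Z)\|_2=1$. Since $p(Y)$ is distributed as a Gaussian polynomial of degree at most six,
$$
\|p(Y)-p(Z)\|_4\le27(\|p(Y)\|_2+1).
$$
Hölder's inequality gives $\|p(Y)\|_2\le1+27\eta^{1/4}(\|p(Y)\|_2+1)$, so $\|p(Y)\|_2\le3$. A second application gives $|\mathbb Ep(Y)|\le108\,\eta^{3/4}$. Hence $\|\mathbb EH_n(Y)\|\lesssim\eta^{3/4}$ for $n=1,2,3$. Finally,
$$
\mathbb EH_1(Y)=y,\qquad\mathbb EH_2(Y)=D+y^{\otimes2},\qquad\mathbb EH_3(Y)=\kappa+3\operatorname{Sym}(D\otimes y)+y^{\otimes3},
$$
and therefore $\Lambda_Y\lesssim\eta^{3/4}$. $\Box$

## References

[1] S. M. Berman. Sojourns and extremes of stationary processes. *Ann. Probab.* 10, 1982.

[2] M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

[3] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

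[4] S. Campese. Optimal convergence rates and one-term Edgeworth expansions for multidimensional functionals of Gaussian fields. arXiv:1305.6523.

[5] H. Chen. Optimal rate of convergence for vector-valued Wiener–Itô integral. arXiv:2303.03047.

[6] H. Chen, Y. Chen and Y. Liu. Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors. arXiv:2609.07066.

[7] K. Dębicki, E. Hashorva and L. Ji. Gaussian approximation of perturbed chi-square risks. arXiv:1309.4975.

[8] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[9] J. E. Heffernan and S. I. Resnick. Limit laws for random vectors with an extreme component. *Ann. Appl. Probab.* 17, 2007.

[10] J. E. Heffernan and J. A. Tawn. A conditional approach for multivariate extreme values. *J. R. Stat. Soc. Ser. B* 66, 2004.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

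[12] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 1970.

[13] I. Nourdin and G. Peccati. Cumulants on the Wiener space. *J. Funct. Anal.* 258, 2010.

[14] I. Nourdin and G. Peccati. The optimal fourth moment theorem. arXiv:1305.1527.

[15] I. Nourdin, G. Peccati and Y. Swan. Entropy and the fourth moment phenomenon. arXiv:1304.1255.

[16] F. Ouimet. Refined normal approximations for the central and noncentral chi-square distributions and some applications. arXiv:2201.07407.

[17] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
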